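# A Simple Hardness Proof for Incremental Constrained Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In incremental constrained clustering, a partition that satisfies a set of pairwise constraints must be updated when one more constraint arrives. Davidson, Ester and Ravi showed that, unless **P** = **NP**, no polynomial time algorithm can do this for a new must-link constraint. Their proof uses five clusters and goes through the hardness of coloring bounded degree graphs, a degree bound on the chromatic number, and a lemma about an auxiliary graph. We give a short proof that needs only the **NP**-completeness of ordinary graph coloring. It works for every fixed number of clusters k ≥ 3, and the same construction covers cannot-link constraints. A separate short argument shows that, for every fixed k ≥ 3, even deciding whether an updated partition exists is **NP**-complete.

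**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems.

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Graph Coloring

## 1. INTRODUCTION AND MOTIVATION

A user can guide a clustering algorithm by asking that two points share a cluster (a must-link or ML constraint) or that they be separated (a cannot-link or CL constraint). See [7] for a survey. Deciding whether a batch of such constraints can be met with k clusters is **NP**-complete in general [5]. When constraints arrive one at a time, the task looks easier, since a solution to all but one of them is already at hand.

Davidson, Ester and Ravi [4] proved that the task remains intractable. Their main hardness result [4, Theorem 3.3] concerns the addition of an ML constraint. Its proof starts from 3-colorability of graphs of maximum degree 4. It attaches a triangle to every node and uses the (Δ+1)-color bound to find an initial 5-coloring. Two chains of ML constraints then take two colors away, and a lemma relates the surviving 5-colorings to 3-colorings of the input. We know of no simpler published proof. Their companion result for CL constraints [4, Theorem 3.4] already has a direct proof, which inserts the edges of a graph one by one.

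Both proofs call the update algorithm repeatedly, moving from an easy instance to a hard one. We keep this scheme, which is also standard in reoptimization [1, 2]. Closely related work of Burjons et al. [2, Lemma 5], building on Cai and Meyer [3], reduces 3-SAT to 3-colorability while supplying optimal colorings of all the one-edge-deleted subgraphs. That result is stronger than what is needed here, and its proof requires an elaborate case analysis.

**Contributions of this paper.** The machinery in the ML proof of [4] is there to obtain the *initial* partition. Every edge of the input graph is enforced from the outset, so the graph must first be colored with spare colors, which must later be withdrawn. We instead detach each edge from one of its ends. The initial partition is then trivial, and each ML constraint reattaches one edge. Replacing an occurrence of a variable by a copy and an equality is a familiar device in constraint satisfaction. Our observation is that it removes the need for the degree restriction, the coloring bound, the spare colors and the auxiliary lemma.

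Section 2 defines the problems. Section 3.1 contains the complete new proof, valid for every fixed k ≥ 3. Sections 3.2 and 3.3 give two supplements, neither of which is used in that proof.

## 2. PROBLEM DEFINITIONS

**Assumptions.** A *k-clustering* of a set S is a partition of S into k nonempty clusters. (The proofs are unchanged if empty clusters are permitted.) It satisfies ML(s, t) if s and t lie in one cluster, and CL(s, t) otherwise. A set of constraints is *feasible* if some k-clustering satisfies all of them. Coordinates and distances are irrelevant to feasibility, so we omit them.

The following two problems are those of [4].

**PROBLEM 2.1. Incremental Feasibility Testing (IFT-ML and IFT-CL).**

*Instance:* A finite set S, an integer k with 1 ≤ k ≤ |S|, a set C of ML and CL constraints, a k-clustering Π satisfying C, and a constraint c ∉ C. The constraint c is a must-link in IFT-ML and a cannot-link in IFT-CL.

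*Required:* Return a k-clustering satisfying C ∪ {c}, or report that there is none.

## 3. WORST CASE COMPLEXITY RESULTS

For every fixed k ≥ 3 we prove the following.

(a) Unless **P** = **NP**, neither IFT-ML nor IFT-CL has a polynomial time algorithm (Sections 3.1 and 3.2).

(b) The yes/no versions of both problems are **NP**-complete (Section 3.3).

We use one outside result, for which see [6, problem GT4].

**THEOREM 3.1.** *For every fixed k ≥ 3, it is **NP**-complete to decide whether a simple undirected graph has a proper k-coloring.*

We may assume that the input graph has an edge and at least k nodes, since otherwise it is trivially k-colorable. If such a graph is k-colorable, then splitting color classes gives a proper coloring with exactly k colors.

### 3.1 Adding a Must-Link Constraint

**THEOREM 3.2.** *Unless **P** = **NP**, IFT-ML has no polynomial time algorithm. This holds even if k is any fixed integer with k ≥ 3.*

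**Proof:** Let G(V, E) be an instance of k-coloring, with edges {u₁, v₁}, …, {uₘ, vₘ}. Let S consist of V and new points p₁, …, pₘ. Consider the constraints

$$\mathrm{CL}(u_i,p_i)\quad\text{and}\quad \mathrm{ML}(p_i,v_i),\qquad 1\le i\le m. \tag{1}$$

These are feasible if and only if G is k-colorable. Indeed, a clustering satisfying them separates uᵢ from vᵢ for every i. Conversely, given a proper coloring with exactly k colors, we satisfy them by putting each pᵢ in the color class of vᵢ.

Suppose that 𝒜 solves IFT-ML in polynomial time. Start with just the CL constraints of (1). To satisfy them, take {p₁, …, pₘ} as one cluster and split V arbitrarily into k − 1 clusters. Now use 𝒜 to add the ML constraints of (1) one at a time, passing each returned clustering to the next call. If a call reports infeasibility, then a subset of (1) is infeasible, and hence so is (1). Otherwise, the last call returns a clustering satisfying (1). Thus at most m calls, each on an instance of polynomial size, decide whether G is k-colorable. By Theorem 3.1, **P** = **NP**. ■

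It is assumed in [4] that a new constraint never creates an obvious contradiction. Our instances respect this: since uᵢ ≠ vᵢ, no chain of ML constraints joins the two points of a CL constraint.

The range k ≥ 3 is best possible. The case k = 1 is trivial. For k = 2, merge all must-linked points and regard the CL constraints as edges. The constraints are feasible exactly when the resulting graph has at least two nodes, has no loop and is bipartite. In that case a clustering is found in polynomial time.

### 3.2 Adding a Cannot-Link Constraint

Exchanging the two halves of (1) gives the companion theorem. We include this to show that one construction serves both problems. The proof in [4] is equally simple.

**THEOREM 3.3.** *Unless **P** = **NP**, IFT-CL has no polynomial time algorithm. This holds even if k is any fixed integer with k ≥ 3.*

**Proof:** Start with just the ML constraints of (1). To satisfy them, split V arbitrarily into k clusters and put each pᵢ with vᵢ. Use a supposed polynomial time algorithm for IFT-CL to add the CL constraints one at a time. As before, all m calls succeed if and only if (1) is feasible, that is, if and only if G is k-colorable. ■

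### 3.3 Deciding Feasibility Without Producing a Partition

The preceding proofs, like those in [4], rely on the algorithm returning a clustering. We now show that the yes/no answer alone is hard. This fact can also be derived from [2, Lemma 5], so what we offer is a short direct proof. It uses triangles with one outside neighbor at each of two corners. These adapt the clause triangles in the textbook reduction from not-all-equal satisfiability to 3-coloring [8, Chapter 9].

**THEOREM 3.4.** *Fix k ≥ 3. For each of IFT-ML and IFT-CL, deciding whether C ∪ {c} is feasible is **NP**-complete under many-one reductions. This holds even if C contains only CL constraints.*

```
u ----- a ----- b ----- v
         \     /
          \   /
            h
```

**Figure 1: The gadget for an edge {u, v}. It is used once with h = x and once with h = y. Lines are CL constraints.**

**Proof:** A satisfying clustering is a certificate, so both problems are in **NP**. For hardness, first let k = 3 and let G(V, E) be an instance of 3-coloring. We refer to clusters as colors.

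Begin with the points of V, three further points x, y, z, and the constraint CL(y, z). For each edge {u, v} of G and each h ∈ {x, y}, add two fresh points a, b and the five constraints

$$\mathrm{CL}(u,a),\quad \mathrm{CL}(a,b),\quad \mathrm{CL}(b,v),\quad \mathrm{CL}(h,a),\quad \mathrm{CL}(h,b)$$

shown in Figure 1. This defines S and C. Let A be the set of all the points a, and B the set of all the points b. The clustering

$$\Pi=\{\,V\cup\{x,y\},\ \ A\cup\{z\},\ \ B\,\}$$

satisfies C, and S, C and Π are computable in polynomial time. It suffices to prove that the following are equivalent.

(i) G is 3-colorable.

(ii) C ∪ {ML(x, z)} is feasible.

(iii) C ∪ {CL(x, y)} is feasible.

*(i) implies (ii):* Color V properly. Give x and z color 1, and give y color 2. In each gadget, u and v have different colors, so one of them differs in color from h. By the symmetry of the gadget, assume that v does. Give a the color of v, and give b the color used by neither v nor h. All five constraints hold, and all three colors occur.

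*(ii) implies (iii):* The constraints ML(x, z) and CL(y, z) force x and y apart.

*(iii) implies (i):* Take a coloring satisfying C ∪ {CL(x, y)}, and suppose that both ends of an edge {u, v} of G have color j. Since x and y differ in color, some h ∈ {x, y} does not have color j. In the gadget for {u, v} and h, neither a nor b has color j. But h, a, b have three distinct colors, a contradiction. So the coloring is proper on G.

For k > 3, add k − 3 points, each cannot-linked to every other point, and add them to Π as singletons. Each is alone in its cluster in any feasible clustering, which leaves three clusters for the instance above. ■

## 4. CONCLUSION AND FUTURE WORK

An edge of a graph can be expressed as a cannot-link followed by a must-link, and either family of constraints alone is trivial to satisfy. This yields both constraint addition theorems of [4], for every fixed k ≥ 3. Two triangles per edge suffice to make the yes/no question **NP**-complete as well. In that last reduction, the points x and y occur in many constraints. It would be useful to have an equally short reduction in which every point occurs in a bounded number of them.
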